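# The cost of nonparametric covariance estimation in semiparametric regression for dense longitudinal data

Claude

*Autonomous unpublished manuscript*

## Summary

We determine the efficiency lost by not knowing the within-subject covariance in a partially linear model with $n$ subjects and $m\to\infty$ irregular observation times per subject. The times are independent and noninformative, and the errors are sub-Gaussian with a nugget bounded away from zero. The covariance function, time effect and covariate means are Hölder smooth of order $s>1$. We show that the known-covariance bound can be attained uniformly if and only if $m=o(n^s)$. In general, the minimax factor by which quantiles of the squared error exceed this bound has exact order
$$1+(m/n^s)^{1/(2s+1)}+m/n^{s+1}.$$
The lower bounds hold already in a Gaussian two-arm trial. Above the threshold, the optimal order is attained by weights built from unsymmetrized cross-products of two halves of each subject's record. Over a polynomial range of $m$, every positive definite working covariance learned from an independent sample of errors has a worst-case variance that is larger by a power of $n$.

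*Some key words:* Adaptive estimation; Covariance estimation; Functional data analysis; Minimax lower bound; Partially linear model; Phase transition.

## 1. Introduction

Efficient semiparametric regression for longitudinal data requires weighting by the within-subject covariance (Lin & Carroll, 2001; Wang et al., 2005). Fan et al. (2007) estimated the weights under a parametric correlation model. Li (2011) dispensed with that model and showed that a kernel estimator of a twice differentiable covariance function, with a nugget, can be substituted without first-order loss. His argument uses uniform consistency of the estimator and a bounded number $m$ of observations per subject.

When $m$ grows, the covariance matrices can become ill-conditioned and uniform consistency no longer controls their inverses. Cheng et al. (2016) obtained efficiency while allowing some cluster sizes to diverge, the largest being $O(n^{1/8})$. Chen et al. (2015) treated dense data but estimated the correlation parametrically. Guha Niyogi & Zhong (2024) proved root-$n$ consistency and asymptotic normality for dense responses using estimated eigenfunctions. Young & Shah (2024) allowed growing clusters and minimized the variance within a given class of weights. These results do not say how large $m$ can be before an unknown covariance must cost efficiency, or what the cost then is.

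We answer both questions for the identity link, under the conditions outlined in §2. For covariance functions of smoothness $s>1$, there is no cost exactly when $m=o(n^s)$. Under Li's smoothness assumption the threshold is therefore $n^2$. We also find the order of the minimax cost for every sequence $m\to\infty$, which changes form a second time at $m=n^{s+1+1/(2s)}$. These transitions differ from the familiar one between sparse and dense functional data (Cai & Yuan, 2011; Zhang & Wang, 2016). Here additional observations can continue to add information about the regression coefficient, but there are too few subjects to learn how to extract it.

Above the threshold, substituting a positive definite covariance estimator can itself be polynomially suboptimal. Our estimator for this regime uses one half of a subject's observations as an instrument for the other, as is done with replicates in measurement error models (Fuller, 1987). Its effect resembles that of a negative ridge penalty (Kobak et al., 2020; Tsigler & Bartlett, 2023). Gurdogan & Shkolnik (2024) studied a related defect of plug-in covariances in quadratic optimization. The dependence of the cost of estimated weights on the ratio of dimension to sample size goes back to Rao (1967).

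## 2. The model and data structure

For $i=1,\ldots,n$ and $j=1,\ldots,m$ we observe a time $T_{ij}\in[0,1]$, a covariate $X_{ij}\in\mathbb R^p$ and a response
$$Y_{ij}=X_{ij}^{\rm T}\beta+\theta(T_{ij})+\epsilon_{ij},\qquad \epsilon_{ij}=U_i(T_{ij})+e_{ij}.\tag{1}$$
The process $U_i$ has covariance function $\mathcal R$, and the measurement error $e_{ij}$ has variance $\sigma^2(T_{ij})$. We stack the observations of subject $i$ as $Y_i$, $X_i$, $T_i$ and $\epsilon_i$. Their conditional covariance is
$$\Sigma_i=\{\mathcal R(T_{ij},T_{ij'})\}_{j,j'}+D_i,\qquad D_i={\rm diag}\{\sigma^2(T_{ij})\}.$$
Throughout, $p$ and $s>1$ are fixed, and $m=m_n\to\infty$ at an arbitrary rate.

Let $\mathcal P_n$ be the class of models satisfying Assumptions A1–A4 in the Appendix. In brief, the times are independent draws from an unknown density, and $E(X_{ij}\mid T_i)=\varphi(T_{ij})$. The density and $\sigma^2$ are bounded away from zero and infinity, and $\sigma^2$ is Lipschitz. The functions $\mathcal R$, $\theta$ and $\varphi$ have bounded Hölder norms of order $s$. The errors are sub-Gaussian, and the covariates satisfy a moment and nondegeneracy condition. Individual covariate paths may be constant, smooth or rough. No eigenvalue spacing is assumed.

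With $\widetilde X_i=X_i-\varphi(T_i)$, the information per subject of Wang et al. (2005) is
$$\mathcal I=E(\widetilde X_i^{\rm T}\Sigma_i^{-1}\widetilde X_i),$$
because $\widetilde X_i$ is orthogonal to every function of $T_i$. Its eigenvalues may grow with $m$ at different rates. We call an estimator $\check\beta$ *uniformly efficient* if $(n\mathcal I)^{1/2}(\check\beta-\beta)\to N(0,I)$ in distribution under every sequence of models from $\mathcal P_n$.

To measure the cost when this is impossible, put $\mathcal L(\check\beta)=n(\check\beta-\beta)^{\rm T}\mathcal I(\check\beta-\beta)$, fix $\alpha\in(0,1/2)$, and define
$$\Lambda_n=\inf\Big[\lambda:\ \sup_{\mathcal P_n}{\rm pr}\{\mathcal L(\check\beta)>\lambda\}\le\alpha\ \text{ for some estimator }\check\beta\Big].$$
The infimum allows all measurable estimators. We shall compare $\Lambda_n$ with
$$\rho=\rho_n=1+(m/n^s)^{1/(2s+1)}+m/n^{s+1}.\tag{2}$$

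## 3. The estimation procedure

### 3·1. Stage 1: subject-level smoothing

Let $q=\lceil s\rceil-1$. Let $\mathcal S_K$ be the space of piecewise polynomials of degree at most $q$ on $K$ equal intervals, with dimension $d=(q+1)K$ and an $L^2$-orthonormal basis $\Phi(t)\in\mathbb R^d$. Let $B_i$ have rows $m^{-1/2}\Phi(T_{ij})^{\rm T}$.

Call subject $i$ *regular* if the eigenvalues of $B_i^{\rm T}B_i$ lie in $[1/(2M),2M]$, where $M$ is the constant in the assumptions. Other subjects are discarded. Define
$$L_i=(B_i^{\rm T}B_i)^{-1}B_i^{\rm T},\qquad P_i=B_iL_i,\qquad y_i=L_iY_i,\qquad x_i=L_iX_i.$$
The regular subjects among the first $n_1$ form the training sample, and the remaining regular subjects form the main sample. An estimator is set to zero if a required inverse does not exist.

### 3·2. Stage 2: covariance estimation without a pilot fit

Suppose that $m=o(n^s)$. Take $K=\lceil m^{1/(2s)}\min(m,n)^{1/2}\rceil$ and $n_1=\lceil(nK)^{1/2}\rceil$.

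For each training subject and each interval, regress the responses on the covariates and on polynomials of degree $q$ in time. Divide the residual sum of squares by its degrees of freedom. Averaging over the training subjects gives the value of $\hat\sigma^2$ on that interval, and hence $\hat D_i$.

The error of a working independence fit can be large on the scale set by $\mathcal I$. We therefore remove the mean by an unrestricted regression, as in Zellner (1963). Let $\mathbf y$ have rows $y_l^{\rm T}$, where $l$ runs over the training sample. Let $N$ be the residual projection for regression, across these subjects, on an intercept and all $pd$ entries of $x_l$. Put
$$\hat Q=\frac1{{\rm tr}\,N}\Big(\mathbf y^{\rm T}N\mathbf y-\sum_lN_{ll}L_l\hat D_lL_l^{\rm T}\Big),\qquad\hat\Sigma_i=B_i\hat QB_i^{\rm T}+\hat D_i.\tag{3}$$

### 3·3. Stage 3: the weighted estimator

Take $K'=\lceil n^{(s+1)/(2s)}\rceil$. The estimator $\hat\beta$ minimizes, jointly with $g\in\mathcal S_{K'}$, the main-sample criterion
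$$\sum_i\{Y_i-X_i\beta-g(T_i)\}^{\rm T}\hat\Sigma_i^{-1}\{Y_i-X_i\beta-g(T_i)\}.\tag{4}$$
Let $\hat J$ be the matrix of the quadratic term in $\beta$ after $g$ has been profiled out.

### 3·4. Stages 2 and 3 for very dense data

Suppose that $m\ge n^{(s+1)/2}$. Take $n_1=\lfloor n/2\rfloor$ and $K_0=\lfloor c_0n\rfloor$, where $c_0$ is a small constant. Let $K$ be the least multiple of $K_0$ exceeding $n+(m^2n)^{1/(2s+1)}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto the coefficient vectors of $\mathcal S_{K_0}$.

Split each training subject's observations into two halves, independently of the data, and compute the fits of Stage 1 from the corresponding rows of $B_l$. For half $\nu=1,2$, let the rows of $\mathbf y_\nu$ and $\mathbf x_\nu(\delta)$ be the fitted coefficients of $Y_l$ and $X_l\delta$.

Now let $N$ project onto the orthogonal complement of the constant vector and the columns of $\mathbf x_\nu(\delta)\Pi$, for all $\delta$ and $\nu$. Let $\beta^\dagger$ minimize $\sum_\nu\|N\{\mathbf y_\nu-\mathbf x_\nu(\delta)\}\|_F^2$ over $\delta$, where $\|\cdot\|_F$ is the Frobenius norm. For a large constant $\kappa$, define
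$$Z_\nu=N\{\mathbf y_\nu-\mathbf x_\nu(\beta^\dagger)\},\qquad\tau=\kappa n\rho,\qquad W=(I+Z_1^{\rm T}Z_2/\tau)^{-1}.\tag{5}$$
With $\bar x$ the main-sample mean of $x_i$, the estimator $\widetilde\beta$ solves the main-sample equation
$$\sum_i\big[\{W(x_i-\bar x)\}^{\rm T}(y_i-x_i\beta)+X_i^{\rm T}(I-P_i)(Y_i-X_i\beta)\big]=0.\tag{6}$$
The matrix $Z_1^{\rm T}Z_2$ is neither symmetrized nor adjusted to be positive semidefinite.

## 4. Asymptotic theory

We first show that (3) is consistent in a relative sense, which controls the inverse matrices however ill-conditioned they are. Write $\|\cdot\|$ for the spectral norm.

**Proposition 1.** *Under Assumptions A1–A4, if $m\to\infty$ and $m=o(n^s)$, then*
$$\max_{i\ \rm regular}\|\Sigma_i^{-1/2}\hat\Sigma_i\Sigma_i^{-1/2}-I\|\to0$$
*in probability, uniformly over $\mathcal P_n$.*

**Theorem 1.** *Under Assumptions A1–A4, with $m\to\infty$, a uniformly efficient estimator exists if and only if $m/n^s\to0$. In that case $\hat\beta$ is uniformly efficient and $\hat J^{1/2}(\hat\beta-\beta)\to N(0,I)$ in distribution. If $\mathcal R$ and $\sigma^2$ are known, a uniformly efficient estimator exists for every sequence $m\to\infty$.*

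The failure above the threshold is thus caused by the unknown covariance alone. Our main result gives its size.

**Theorem 2.** *Under Assumptions A1–A4, with $m\to\infty$, there are positive constants $c$ and $C$, depending only on $(s,p,M,\alpha)$, such that for all large $n$*
$$c\rho_n\le\Lambda_n\le C\rho_n.$$
*The upper bound is attained by $\hat\beta$ when $m<n^{(s+1)/2}$, and otherwise by $\widetilde\beta$ with $c_0$ and $\kappa$ depending only on $(s,p,M,\alpha)$.*

For $s=2$, there is no cost when $m=o(n^2)$. The cost has order $(m/n^2)^{1/5}$ between $n^2$ and $n^{13/4}$, and order $m/n^3$ thereafter.

The middle exponent can be understood informally as follows. A random effect that oscillates on $K$ intervals can have variance $K^{-s}$, and hence a signal-to-noise ratio $\ell=mK^{-s}$ within a subject. If it is correlated with the subject's overall level, knowing its shape reduces the variance of a treatment comparison by a factor of order $\ell$. An estimate of the shape from $n$ subjects has squared correlation about $n\ell/K$ with the truth, which leaves a usable ratio of $n\ell^2/K$. The gain is lost when $K\ge n\ell^2$, and equality gives the second term in (2).

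The lower bounds are proved in the *Gaussian trial*. In this submodel the times are uniform, $X_{ij}=X_i$ is a random sign indicating the treatment arm, the errors are Gaussian, and $\theta=0$ and $\sigma^2=1$ are known. The least favourable covariances in Theorem 2 vary with $n$, but essentially the same cost occurs at a single covariance.

**Theorem 3.** *Consider the Gaussian trial with $s>1$ and $m/n^s\to\infty$. For any sequence of estimators $\check\beta$ and any positive $\delta_n\to0$, there are a fixed covariance function, with Hölder norm of order $s$ at most $1$, and a subsequence of sample sizes along which*
$$\sup_\beta{\rm pr}\{\mathcal L(\check\beta)>\delta_n\rho_n\}>\alpha.$$
*Along the same subsequence, the loss of generalized least squares with the true covariance converges in distribution to $\chi^2_1$.*

## 5. Implementation issues

### 5·1. Positive definite working covariances

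Estimated covariance functions are usually made positive semidefinite before use, as in Li (2011, §5·2). The next result shows that positive definite weights can be polynomially suboptimal, even if they are learned from the true errors.

Let $p=1$, and let $\theta=\varphi=0$ be known. Let $\mathcal D$ contain the times and errors of $n$ auxiliary subjects. For a new subject, let $V=V(T;\mathcal D)$ be any symmetric positive definite weight matrix with finite second moments given $\mathcal D$. The resulting estimating equation has sandwich variance $v(V)/n$, where
$$v(V)=E(X^{\rm T}V\Sigma VX\mid\mathcal D)\big/\{E(X^{\rm T}VX\mid\mathcal D)\}^2.$$

**Theorem 4.** *Let $m\asymp n^\gamma$ with $\gamma>s>1$. There is $c>0$ such that, for all large $n$ and every such rule $V$, some model in $\mathcal P_n$ with Gaussian errors satisfies*
$${\rm pr}\big\{\mathcal I\,v(V)\ge c\,(m/n^s)^{1/(s+1)}/\log n\big\}\ge c.$$

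For $s<\gamma<s+1+1/s$, this bound exceeds $\rho_n$ by a power of $n$. When $s=2$ and $m=n^3$, for example, it has order $n^{1/3}/\log n$, whereas (6) attains $n^{1/5}$.

### 5·2. Exponential covariances and scope

Li's second simulation uses a covariance proportional to $\exp(-|t-t'|)$, which is not differentiable on the diagonal. Proposition 1 and the efficiency of $\hat\beta$ hold for this covariance too, with the procedure tuned to $s=2$ and with $m=o(n^2)$. This is verified after the proof of sufficiency in the Appendix.

Our results do not cover nonlinear links, heavy-tailed errors or a vanishing nugget. The tuning uses $s$ and $M$, and we have not studied finite-sample performance.

## Appendix

### Assumptions and preliminary lemmas

Fix $s>1$ and $M\ge10$. The Hölder norm of order $s$ is the largest of the suprema of the partial derivatives of orders $0,\ldots,q$ and the $(s-q)$-Hölder constants of those of order $q$. The coefficient $\beta$ is unrestricted.

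*Assumption A1.* The pairs $(X_i,T_i)$ are independent and identically distributed. The times $T_{i1},\ldots,T_{im}$ are independent, with a common density taking values in $[1/M,M]$.

*Assumption A2.* We have $E(X_{ij}\mid T_i)=\varphi(T_{ij})$ and $\mathcal I\succeq I/M$. For every $\delta\in\mathbb R^p$, $E(\delta^{\rm T}\widetilde X_i^{\rm T}\Sigma_i^{-1}\widetilde X_i\delta)^2\le M(\delta^{\rm T}\mathcal I\delta)^2<\infty$.

*Assumption A3.* The functions $\mathcal R$ and $\theta$ and the components of $\varphi$ have Hölder norms of order $s$ at most $M$. The function $\sigma^2$ is $M$-Lipschitz with values in $[1/M,M]$.

*Assumption A4.* The $U_i$ are copies of a centred process, and $e_{ij}=\sigma(T_{ij})e^\circ_{ij}$, where the $e^\circ_{ij}$ are copies of a centred variable with unit variance. All are independent of each other and of the times and covariates. If $\xi$ is a linear combination of values of $U_i$, or a multiple of $e^\circ_{ij}$, then $Ee^\xi\le\exp\{M{\rm var}(\xi)/2\}$.

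Limits are taken along an arbitrary sequence of models, which gives uniformity. Let $\mathcal X$ denote all times and covariates. For matrices, $A\lesssim B$ means $A\preceq CB$, and $A\asymp B$ means that this holds in both directions. We write $A\sim B$ if $(1-\varepsilon)B\preceq A\preceq(1+\varepsilon)B$, with one $\varepsilon=o_p(1)$ for all regular subjects.

**Lemma A1.** *Let $G$ be an $n'\times d'$ matrix, $n'\le n$, whose independent centred rows satisfy $E\exp(w^{\rm T}G_l)\le\exp(w^{\rm T}\Gamma w/2)$ for all $w$.*

(a) *With probability at least $1-e^{-n}$, $\|G\|^2\le C({\rm tr}\,\Gamma+n\|\Gamma\|)$.*

(b) *If $\Gamma\lesssim I$, $N$ is a fixed orthogonal projection and $0<\varepsilon<1$, then*
$${\rm pr}\{\|G^{\rm T}NG-E(G^{\rm T}NG)\|>\varepsilon n'\}\le2\cdot9^{d'}e^{-c\varepsilon^2n'}.$$

*Proof.* For a unit vector $a$, the vector $G^{\rm T}a$ obeys the same exponential bound as the rows. By Hsu et al. (2012), $|G^{\rm T}a|^2\le2\,{\rm tr}\,\Gamma+3t\|\Gamma\|$ with probability at least $1-e^{-t}$. Taking $t=3n$ and a $1/2$-net of size $5^{n'}$ proves (a).

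For a unit vector $w$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) bounds by $2e^{-c\varepsilon^2n'}$ the probability that $|NGw|^2$ deviates from its mean by more than $\varepsilon n'/2$. A $1/4$-net of size $9^{d'}$ proves (b). □

**Lemma A2.** *A subject is irregular with probability at most $2d\,e^{-cm/K}$. Moreover,*
$$U_i(T_i)=B_iu_i+r_i,\qquad\theta(T_i)=B_i\vartheta+\zeta_i,$$
*where $u_i$ is a linear function of $U_i$ alone and*
$${\rm tr\,cov}(r_i\mid\mathcal X)\lesssim mK^{-s},\qquad|\zeta_i|^2\lesssim mK^{-2s}.\tag{A1}$$
*The bound for $\theta$ also holds for $\varphi$. In §3·4, the matrix $Q={\rm cov}(u_i)$ satisfies ${\rm tr}\{(I-\Pi)Q\}\lesssim mK_0^{-s}$.*

*Proof.* The matrix $B_i^{\rm T}B_i$ is a sum of independent positive semidefinite matrices of norm $O(K/m)$, and its mean has eigenvalues in $[1/M,M]$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives the first claim.

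Let $\pi_K$ interpolate at $q+1$ equally spaced interior nodes of each interval. Let $m^{-1/2}u_i$ and $m^{-1/2}\vartheta$ be the coefficient vectors of $\pi_KU_i$ and $\pi_K\theta$. The functional $g\mapsto(g-\pi_Kg)(t)$ has bounded total variation, is supported on one interval and annihilates polynomials of degree $q$. Taylor expansion gives the bounds for $\theta$ and $\varphi$. Applying the functional in both arguments of $\mathcal R$ gives ${\rm var}\{(U_i-\pi_KU_i)(t)\}\lesssim K^{-s}$. Finally,
$${\rm tr}\{(I-\Pi)Q\}\le mE\|\pi_KU_i-\pi_{K_0}U_i\|_{L^2}^2\lesssim mK_0^{-s}.\qquad\square$$

**Lemma A3.** *Let $\xi$ be a random vector and $\mathcal G$ a $\sigma$-field. Suppose that $\xi^\circ=\xi-E(\xi\mid\mathcal G)$ satisfies $E|\xi^\circ|^2=v>0$ and $E|\xi^\circ|^4\le Cv^2$. Then ${\rm pr}(|\xi-g|^2\ge v/4)\ge1/(32C)$ for every $\mathcal G$-measurable $g$.*

*Proof.* For a conditionally independent copy $\xi'$, the Paley–Zygmund inequality gives ${\rm pr}(|\xi-\xi'|^2\ge v)\ge1/(16C)$. On this event, $\xi$ or $\xi'$ is at distance at least $v^{1/2}/2$ from $g$. □

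### Proof of Proposition 1

The choices in §3·2 give $K\le m^{1-c}$, $mK^{-s}\to0$, $K=o(n_1)$ and $n_1=o(n)$. The proportion of irregular subjects in each sample is therefore $o_p(1)$. Condition on $\mathcal X$. Since $\|{\rm cov}(r_i)\|\to0$ and $D_i\succeq I/M$, the triangle inequality for standard deviations gives
$$\Sigma_i\sim B_iQB_i^{\rm T}+D_i.\tag{A2}$$

The indicator of each interval belongs to $\mathcal S_K$, so a regular subject has of order $m/K$ observations in every interval. Each residual mean square in §3·2 is an average of squares of orthonormal contrasts of $e_l+r_l+\zeta_l$. Its mean is $\sigma^2(t)+o(1)$, uniformly for $t$ in the interval, and its variance is bounded. Chebyshev's inequality and $K=o(n_1)$ give $\sup_t|\hat\sigma^2(t)-\sigma^2(t)|=o_p(1)$.

Let $\mathbf z$ have rows $(L_l\epsilon_l)^{\rm T}$. By (A2), their covariances satisfy
$$\Omega_l=L_l\Sigma_lL_l^{\rm T}\sim Q+L_lD_lL_l^{\rm T}\asymp Q+I.$$
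The projection $N$ removes $x_l\beta+\vartheta$ exactly, so $\|N\mathbf y-N\mathbf z\|_F^2=o(n_1)$. Also, ${\rm tr}\,N/n_1\to1$ and $E(\mathbf z^{\rm T}N\mathbf z)=\sum_lN_{ll}\Omega_l$. Lemma A1(b), applied to $\mathbf z(Q+I)^{-1/2}$, now yields
$$\pm(\hat Q-Q)\preceq o_p(1)(Q+I).$$
For regular subjects $B_i(Q+I)B_i^{\rm T}\lesssim\Sigma_i$. Together with (A2), this gives $\hat\Sigma_i\sim\Sigma_i$. □

### Proof of Theorem 1: sufficiency

First use the true $\Sigma_i$ in (4), and let $J$ be the corresponding version of $\hat J$. Put $\xi_i=\Sigma_i^{-1/2}\widetilde X_i\mathcal I^{-1/2}$ in the main sample and $\xi_i=0$ otherwise, and stack these matrices as $\xi$. Given the times they are independent and centred. By Assumption A2, $E\|\xi_i\|_F^4\lesssim1$ and $\xi^{\rm T}\xi/n\to I$ in probability.

Let $\mathcal H$ project onto the stacked main-sample vectors $\Sigma_i^{-1/2}g(T_i)$, $g\in\mathcal S_{K'}$. It depends only on the times. Its diagonal blocks satisfy $\sum_i\|\mathcal H_{ii}\|^2\le{\rm tr}\,\mathcal H\le(q+1)K'=o(n)$. Hence
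$$E\|\mathcal H\xi\|_F^2=\sum_iE\,{\rm tr}(\xi_i^{\rm T}\mathcal H_{ii}\xi_i)\lesssim\Big(n\sum_iE\|\mathcal H_{ii}\|^2\Big)^{1/2}=o(n).\tag{A3}$$

The total squared error in approximating $\theta$ or $\varphi$ from $\mathcal S_{K'}$ is $O(nmK'^{-2s})=o(1)$. The whitened and profiled covariate matrix, multiplied by $\mathcal I^{-1/2}$, therefore differs from $\xi$ by $o_p(n^{1/2})$ in Frobenius norm. It follows that $J\sim n\mathcal I$, that the standardized bias vanishes, and that the standardized estimation error is
$$n^{-1/2}\sum_i\xi_i^{\rm T}\Sigma_i^{-1/2}\epsilon_i+o_p(1).$$
The summands have bounded fourth moments, so this converges to $N(0,I)$.

Now use $\hat\Sigma_i$, and condition on $\mathcal X$ and the training sample. Proposition 1 gives $\hat J\sim J$, and the standardized bias again vanishes. The noise term of $\hat\beta$ has covariance $\sim J^{-1}$. By the Gauss–Markov theorem, its difference from the noise term of the known-covariance estimator has covariance equal to the difference of the two covariances, which is $o_p(1)J^{-1}$. This proves both assertions about $\hat\beta$.

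Suppose finally that the covariance is known. The argument above covers $m<n$. For $m\ge n$, use all regular subjects and take $K=K'=\lceil m^{(s+1)/(2s)}\rceil$. Then (A2) holds, $nmK'^{-2s}\to0$, and $B_i^{\rm T}\Sigma_i^{-1}B_i\asymp(Q+I)^{-1}$ for every regular subject. Thus $\max_i\|\mathcal H_{ii}\|\lesssim1/n$ with probability tending to one, so (A3) and its consequences remain valid. □

*The exponential covariance.* The proofs for $\hat\beta$ use the smoothness of $\mathcal R$ only through the bound $\|{\rm cov}(r_i\mid\mathcal X)\|\lesssim mK^{-s}$ for regular subjects. This norm is the supremum of $\sum_j(g-\pi_Kg)^2(T_{ij})$ over the unit ball of the reproducing kernel Hilbert space of $\mathcal R$. For an exponential covariance, $\int g'^2$ is bounded on that ball. On each interval, $(g-\pi_Kg)^2$ is at most $C/K$ times the integral of $g'^2$ over the interval. Since each interval contains $O(m/K)$ times, the bound holds with $s=2$.

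### Proof of Theorem 2: upper bound

By Theorem 1, we may assume that $m\ge n^{(s+1)/2}$. The choices in §3·4 give $K\le m^{1-c}$ and
$$n\le d\lesssim n\rho^2,\qquad mK^{-s}\lesssim\rho,\qquad mK_0^{-s}\lesssim n\rho,\qquad nmK^{-2s}\lesssim K^{1-s}\to0.\tag{A4}$$
By the proof of Lemma A2, with probability tending to one all subjects are regular and all half-record Gram matrices are $\asymp I$. In Steps 1–3 we condition on such an $\mathcal X$.

*Step 1: the training matrices.* Let $\mathbf u$ have rows $u_l^{\rm T}$. Let the rows of $E_\nu$ and $F_\nu$ be the half-record fits of $e_l$ and $r_l+\zeta_l$. Then
$$Z_\nu=N(\mathbf u+F_\nu+E_\nu)-C_\nu,\qquad C_\nu=N\mathbf x_\nu(\beta^\dagger-\beta).$$
By (A1) and (A4), $E\|F_\nu\|_F^2\lesssim n\rho$.

The pair $(C_1,C_2)$ is the Frobenius projection of $\{N(\mathbf u+F_\nu+E_\nu)\}_{\nu=1,2}$ onto a fixed space of dimension at most $p$. Every unit element $(A_1,A_2)$ of that space satisfies $NA_\nu=A_\nu$ and $A_\nu\Pi=0$. Hence $\sum_\nu{\rm tr}\{A_\nu^{\rm T}(\mathbf u+E_\nu)\}$ has variance $O(1+mK_0^{-s})$, and so $E\|C_\nu\|_F^2\lesssim n\rho$. With probability at least $1-\alpha/4$, therefore,
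$$\|F_\nu\|^2+\|C_\nu\|^2\lesssim n\rho\qquad(\nu=1,2).\tag{A5}$$

Put $d_0=(q+1)K_0$, and let $P_0$ project onto the leading $2d_0$ eigenvectors of $Q$. By Lemma A2, the eigenvalues after the first $d_0$ sum to $O(n\rho)$. Thus $Q(I-P_0)$ has trace $O(n\rho)$ and norm $O(\rho)$.

Choose $c_0$ so small that ${\rm tr}\,N\ge n_1/2$ and that the bound in Lemma A1(b), with $d'=2d_0$, $n'=n_1$ and $\varepsilon=1/4$, tends to zero. After whitening on the range of $QP_0$, that bound gives $P_0\mathbf u^{\rm T}N\mathbf uP_0\asymp nQP_0$. Lemma A1(a) gives $\|\mathbf u(I-P_0)\|^2\lesssim n\rho$. Hence, with probability tending to one and uniformly in $\kappa\ge1$,
$$\Psi=\tau I+\mathbf u^{\rm T}N\mathbf u\asymp\tau I+nQ.\tag{A6}$$

Let $\mathcal V$ be spanned by the range of $P_0$, the rows of $\mathbf u$, $F_1$, $F_2$ and all $\mathbf x_\nu(\delta)$, and the columns of all main-sample $x_i$. Let $P$ be the orthogonal projection onto $\mathcal V$. This space has dimension $O(n)$ and is independent of $(E_1,E_2)$. Write
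$$Z_\nu P=N\mathbf u+\Delta_\nu,\qquad Z_\nu(I-P)=G_\nu=NE_\nu(I-P).$$
With $\Omega_i=L_i\Sigma_iL_i^{\rm T}$, we claim that, with probability at least $1-\alpha/4-o(1)$,
$$\|\Delta_\nu\|^2\lesssim n\rho,\qquad\|G_2G_1^{\rm T}\|\lesssim n\rho,\qquad\max_i\|G_1\Omega_i^{1/2}\|^2\lesssim n\rho^2.\tag{A7}$$

The matrices $E_1$ and $E_2$ are independent and satisfy Lemma A1 with $\Gamma=CI$. Thus $\|E_\nu P\|^2\lesssim n$, which with (A5) gives the first bound. Also $\|E_2\|^2\lesssim d$. Conditioning on $E_2$ gives $\|E_1(I-P)E_2^{\rm T}\|^2\lesssim nd$, which with (A4) gives the second.

For the third, use
$$\Omega_i\lesssim Q+I+L_i{\rm cov}(r_i)L_i^{\rm T}\lesssim Q+\rho I.\tag{A8}$$
By the first inequality, $(I-P)\Omega_i(I-P)$ has trace $O(d+n\rho)$ and norm $O(\rho)$. Lemma A1(a) and a union bound over $i$ complete the proof of (A7).

*Step 2: the action of $W$.* Work on the event where (A6) and (A7) hold. Suppose that $(I+Z_1^{\rm T}Z_2/\tau)h=x$ with $x\in\mathcal V$. Put $a=Z_2h/\tau$ and $h_1=Ph$. Then
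$$(I-P)h=-G_1^{\rm T}a,\qquad\tau a=Z_2h_1-G_2G_1^{\rm T}a.$$
For large $\kappa$, the matrix $\Theta=(I+G_2G_1^{\rm T}/\tau)^{-1}$ exists and $\|\Theta-I\|\lesssim1/\kappa$. Thus $\tau a=\Theta(N\mathbf u+\Delta_2)h_1$, and
$$\tau x=\{\tau I+(N\mathbf u+\Delta_1)^{\rm T}\Theta(N\mathbf u+\Delta_2)\}h_1=\Psi^{1/2}(I+\Xi)\Psi^{1/2}h_1.$$
Here $\|\Xi\|\lesssim\kappa^{-1/2}$, because $\|N\mathbf u\Psi^{-1/2}\|\le1$ and $\|\Delta_\nu\Psi^{-1/2}\|\lesssim\kappa^{-1/2}$. Fix $\kappa$ so that $\|\Xi\|\le1/2$.

If $x=0$, then $h_1$, $a$ and $h$ vanish in turn, so $W$ exists. In general, with $H=(I+Q/\rho)^{-1}$, relation (A6) gives
$$h_1^{\rm T}\Psi h_1\asymp\tau x^{\rm T}Hx,\qquad x^{\rm T}h=x^{\rm T}h_1\ge h_1^{\rm T}\Psi h_1/(2\tau),\qquad|a|^2\lesssim x^{\rm T}Hx/\tau.$$
By (A6)–(A8), $h^{\rm T}\Omega_ih\lesssim h_1^{\rm T}\Psi h_1/n+n\rho^2|a|^2$. We conclude that, for all $x\in\mathcal V$ and all $i$,
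$$x^{\rm T}Wx\gtrsim x^{\rm T}Hx,\qquad(Wx)^{\rm T}\Omega_i(Wx)\lesssim\rho\,x^{\rm T}Hx.\tag{A9}$$

*Step 3: the estimating equation.* Define
$$J_*=\sum_i\{(x_i-\bar x)^{\rm T}H(x_i-\bar x)+X_i^{\rm T}(I-P_i)X_i\},\qquad V_i=L_i^{\rm T}W(x_i-\bar x)+(I-P_i)X_i.$$
Centring removes $\vartheta$ from (6). That equation becomes $A(\widetilde\beta-\beta)=S$, where $A=\sum_iV_i^{\rm T}X_i$ and $S=\sum_iV_i^{\rm T}(\epsilon_i+\zeta_i)$.

By (A9), $\delta^{\rm T}A\delta\gtrsim\delta^{\rm T}J_*\delta$ for every $\delta$. Since $(I-P_i)\Sigma_i(I-P_i)\lesssim\rho I$, (A9) also gives $\sum_iV_i^{\rm T}\Sigma_iV_i\lesssim\rho J_*$.

The main-sample errors are independent of the training sample, and $\sum_i\zeta_i^{\rm T}\Sigma_i^{-1}\zeta_i=o(1)$ by (A4). If $J_*$ is nonsingular, the conditional mean of $S^{\rm T}J_*^{-1}S$ is therefore $O(\rho)$. Outside a further event of probability $\alpha/4$,
$$(\widetilde\beta-\beta)^{\rm T}J_*(\widetilde\beta-\beta)\lesssim S^{\rm T}J_*^{-1}S\lesssim\rho.\tag{A10}$$

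*Step 4: comparison with $\mathcal I$.* By (A1) and (A4), $B_iQB_i^{\rm T}\preceq2\Sigma_i+C\rho I$, so $\Sigma_i\gtrsim I+B_iQB_i^{\rm T}/\rho$. For a regular subject it follows that
$$B_i^{\rm T}\Sigma_i^{-1}B_i\lesssim\{(B_i^{\rm T}B_i)^{-1}+Q/\rho\}^{-1}\asymp H.$$
Divide the subjects after the first $n_1$ into disjoint pairs $(i,i')$, setting $x_{i'}=0$ if $i'$ is irregular. Put
$$A_{ii'}=(X_i-B_ix_{i'})^{\rm T}\Sigma_i^{-1}(X_i-B_ix_{i'}).$$
When all subjects are regular, $X_i-B_ix_{i'}=B_i(x_i-x_{i'})+(I-P_i)X_i$, and hence $\sum A_{ii'}\lesssim J_*$.

Unconditionally, the $A_{ii'}$ are independent and identically distributed. Apply Lemma A3 to $\Sigma_i^{-1/2}X_i\delta$, with $\mathcal G$ generated by $(T_i,X_{i'},T_{i'})$. This gives
$${\rm pr}(\delta^{\rm T}A_{ii'}\delta\ge\delta^{\rm T}\mathcal I\delta/4)\ge1/(32M).$$
These events are half-spaces in a space of fixed dimension, so their empirical frequencies converge uniformly in $\delta$. This is the small-ball argument of Koltchinskii & Mendelson (2015). Thus $J_*\gtrsim n\mathcal I$ with probability tending to one, and (A10) proves the upper bound. □

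### Two least favourable families

We work in the Gaussian trial. If $p>1$, add independent time-invariant signs with zero coefficients, which makes $\mathcal I$ a multiple of the identity.

For $w\in L^2[0,1]$, we have $1^{\rm T}\Sigma_i^{-1}1\ge2w(T_i)^{\rm T}1-w(T_i)^{\rm T}\Sigma_iw(T_i)$. Take expectations, regard $\mathcal R$ as an integral operator, and maximize over $w$. With $\bar r=\sup_t\mathcal R(t,t)$, this gives
$$\mathcal I\ge\frac{m\langle1,(I+m\mathcal R)^{-1}1\rangle}{1+\bar r}\ge\frac{m\,{\rm dist}^2(1,{\rm range}\,\mathcal R)}{1+\bar r}.\tag{A11}$$
Since $1^{\rm T}\Sigma_i^{-1}1\le m$, Assumption A2 holds whenever $\mathcal I\ge3m/10$.

Fix an infinitely differentiable $b$, supported in $(0,1)$, with $\int b=0$, $\int b^2=1$ and $b^2\le2$. Put $b_k(t)=b(Kt-k+1)$ for $k=1,\ldots,K$. In each family we draw $\mathcal R$ from a prior and reveal additional variables. We then bound the Fisher information $\mathcal J$ for $\beta$ in the resulting mixture.

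*The first family.* Let $\xi_i$ be standard normal and $g_k$ be random signs, all independent. Set
$$U_i=\xi_i(a+\psi_g),\qquad\psi_g=\eta\sum_kg_kb_k,\qquad\omega=ma^2,\qquad\ell=m\eta^2.$$
Given $g$, the covariance has Hölder norm $O\{a^2+(a\eta+\eta^2)K^s\}$. We show that, if $n\ell\le K\le m$,
$$\mathcal J\le\frac{nm}{1+\omega}\{1+C\ell(n/K)^{1/2}\}^2.\tag{A12}$$

Reveal $v_i=\xi_i+\chi\beta X_i$, where $\chi=ma/(1+\omega)$, and regard $\xi_i=v_i-\chi\beta X_i$ as a function of $\beta$. Over the observations in interval $k$, form the vectors
$$z_k=(Y_{ij}-\beta X_i-a\xi_i),\qquad f_k=\{\eta\xi_ib_k(T_{ij})\},\qquad w_k=\{\eta X_ib_k(T_{ij})\}.$$
Given $v$ and $\mathcal X$, the $z_k$ are independent. Relative to the standard normal law, $z_k$ has density $\exp(-|f_k|^2/2)\cosh(f_k^{\rm T}z_k)$.

The score is $S_0+S_1+S_2$. The term $S_0=\chi\sum_iX_i\xi_i$ comes from $v$. The location term $S_1$ is the conditional expectation of $(1-\chi a)\sum_{i,j}X_ie_{ij}$ given the augmented data, and is orthogonal to $S_0$. Therefore
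$$E(S_0+S_1)^2\le n\{\chi^2+m(1-\chi a)^2\}=nm/(1+\omega).$$
The remaining term is
$$S_2=-\chi\sum_k\{(w_k^{\rm T}z_k)\tanh(f_k^{\rm T}z_k)-w_k^{\rm T}f_k\}.$$
Its summands are conditionally independent and centred. Since $|\tanh t|\le|t|$, the $k$th has conditional variance at most $C|w_k|^2|f_k|^2(1+|f_k|^4)$.

The number of one subject's times in an interval has $L^4$ norm $O(m/K)$. By Minkowski's inequality, $|w_k|^2$ and $|f_k|^2$ have $L^4$ norms $O(n\ell/K)$. Hence $ES_2^2\lesssim\chi^2n^2\ell^2/K$. As $\chi^2\le m/(1+\omega)$, (A12) follows.

*The second family.* Put $n_0=2n+1$ and $K=16n_0$. Let $\xi_i$ and $g_k$ be independent standard normal vectors in $\mathbb R^{n_0}$, and set
$$U_i=\eta\xi_{i1}+\eta\sum_k(\xi_i^{\rm T}g_k)b_k.$$
With probability tending to one,
$$\max_k|g_k|^2\le2n_0,\qquad K^{-1}\sum_kg_kg_k^{\rm T}\succeq I/2,\tag{A13}$$
because the least eigenvalue of this Wishart matrix tends to $9/16$. On (A13), the covariance has Hölder norm $O(\eta^2n^{s+1})$.

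Let $\boldsymbol\xi$ have rows $\xi_i^{\rm T}$ and first column $\xi^{(1)}$, and let $X=(X_1,\ldots,X_n)^{\rm T}$. Reveal $\xi^{(1)}+\beta X/\eta$, the other columns of $\boldsymbol\xi$, and all the vectors $\boldsymbol\xi g_k$. The responses can be generated from these variables and $\mathcal X$ without knowing $\beta$.

The shifted column carries information $n/\eta^2$. Given the revealed columns, the $\boldsymbol\xi g_k$ are independent $N(0,\Gamma)$ vectors, where $\Gamma=\boldsymbol\xi\boldsymbol\xi^{\rm T}$ has $\beta$-derivative $\dot\Gamma=-(X\xi^{(1)\rm T}+\xi^{(1)}X^{\rm T})/\eta$. Each carries information
$${\rm tr}\{(\Gamma^{-1}\dot\Gamma)^2\}/2\le2\eta^{-2}(X^{\rm T}\Gamma^{-1}X)(\xi^{(1)\rm T}\Gamma^{-1}\xi^{(1)})\le2\eta^{-2}X^{\rm T}\Gamma^{-1}X.$$
Since $E\Gamma^{-1}=I/(n_0-n-1)=I/n$, we obtain
$$\mathcal J\le(n+2K)/\eta^2.\tag{A14}$$

### Proof of Theorem 1: necessity

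Suppose that $m\ge c_1n^s$ along a subsequence. In the first family take $\omega=1$ and $K=C_1n$. Choose the integer $C_1$ so large that (A12) gives $\mathcal J\le nm(1+\ell/4)/2$ for all $\ell\le1$. Then fix $\ell\in(0,1)$ so small that the Hölder norm is at most $M$ for large $n$. By (A11), uniformly in $g$,
$$\mathcal I\ge\{1-o(1)\}\,m\frac{1+\ell}{2+\ell}\ge\{1-o(1)\}\frac m2(1+\ell/3).$$
These models therefore belong to $\mathcal P_n$.

Suppose that a uniformly efficient estimator exists. Restrict $\beta$ to $|\beta|\le h(nm)^{-1/2}$ and truncate the estimator to this interval. The scaled squared error is then bounded, so convergence in distribution shows that $nm$ times the maximal mean squared error is at most $2/(1+\ell/3)+o(1)$.

The van Trees inequality (Gill & Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the expected Fisher information and the prior's information. With the squared cosine prior, the same scaled risk is therefore at least $\{(1+\ell/4)/2+\pi^2/h^2\}^{-1}$. For large $h$ this is a contradiction. □

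### Proof of Theorem 2: lower bound

**Lemma A4.** *Let $\mathcal R_0$ be a continuous covariance of finite rank whose range does not contain $1$, and let $\varepsilon>0$. There is $c>0$ with the following property. For all large $n$ and every estimator $\check\beta$, there are a value $\beta$ and a finite-rank covariance $\mathcal R_1$ of Hölder norm at most $\varepsilon$ such that, in the Gaussian trial with $\mathcal R=\mathcal R_0+\mathcal R_1$,*
$${\rm dist}^2(1,{\rm range}\,\mathcal R)\ge c,\qquad{\rm pr}\{nm(\check\beta-\beta)^2>c\rho\}>\alpha.$$
*If $\mathcal R_0=0$, the squared distance is at least $1/3$.*

*Proof.* We choose a prior for $\mathcal R_1$ according to the largest term in (2).

If it is the first term, take $\mathcal R_1=0$, for which $\mathcal J\le nm$.

If it is the second term, $t=(m/n^s)^{1/(2s+1)}\ge1$, use the first family with $K=\lceil nt^2\rceil$ and $a^2=\eta^2=c'K^{-s}$. Then $\omega=\ell\asymp t$ and $n\ell\le K\le m$, so (A12) gives $\mathcal J\lesssim nm/t$.

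If it is the third term, use the second family with $\eta^2=c'n^{-s-1}$, so that (A14) gives $\mathcal J\lesssim n^{s+2}$.

A small $c'$ ensures the required Hölder bound. In every case $\mathcal J\le\bar{\mathcal J}=Cnm/\rho$ for all $\beta$.

The total variation distance between the mixtures at $\beta=0$ and $\beta=\Delta$ is at most $\Delta\bar{\mathcal J}^{1/2}/2$. Adding independent processes with covariance $\mathcal R_0$ cannot increase it. Take $\Delta=(1-2\alpha)\bar{\mathcal J}^{-1/2}$. Under one of the two mixtures, $|\check\beta-\beta|\ge\Delta/2$ has probability at least $1/4+\alpha/2$. Its probability therefore exceeds $\alpha$ for some value of $g$, which in the second family may be chosen to satisfy (A13).

Every element of the range of $\mathcal R_1$ has the form $y+\psi$, where $y$ is constant, $\psi\in{\rm span}(b_k)$ and $\|\psi\|_{L^2}^2\ge y^2/2$. If $\mathcal R_0=0$, the squared distance is thus at least $\min_y\{(1-y)^2+y^2/2\}=1/3$.

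In general, because $\int b=0$, the space ${\rm span}(b_k)$ becomes orthogonal as $K\to\infty$ to the fixed finite-dimensional space spanned by $1$ and the range of $\mathcal R_0$. For large $n$ the squared distance is at least
$$\tfrac12\min_y\{(1-y)^2{\rm dist}^2(1,{\rm range}\,\mathcal R_0)+y^2/2\}>0.\qquad\square$$

Apply Lemma A4 with $\mathcal R_0=0$ and $\varepsilon=1/10$. By (A11), $\mathcal I\ge3m/10$, so the model belongs to $\mathcal P_n$ and $\Lambda_n\gtrsim\rho_n$. □

### Proof of Theorem 3

We construct $\mathcal R=\sum_{j\ge1}\mathcal R_j$ inductively. At step $j$, apply Lemma A4 to the sum of the previous terms, with $\varepsilon=\varepsilon_j\le2^{-j}$. Together with (A11), this gives $c_j>0$, a sample size $n_j>n_{j-1}$, a value $\beta_j$ and a term $\mathcal R_j$ such that, at $n=n_j$ and under the new partial sum,
$$\mathcal I>c_jm,\qquad{\rm pr}\{nm(\check\beta-\beta_j)^2>c_j\rho\}>\alpha.$$
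Since $c_j$ does not depend on $n_j$, we may also require $c_j^2>\delta_{n_j}$ and $n_jc_j>j$. The range of the new partial sum excludes $1$, so the induction continues.

For fixed $n$, both $\mathcal I$ and the displayed probability are continuous in $\mathcal R$ under the supremum norm. Choosing the later $\varepsilon_k$ small enough preserves these strict inequalities for the infinite sum. This proves the first assertion.

Generalized least squares with the true covariance is conditionally normal, with variance $(\sum_i1^{\rm T}\Sigma_i^{-1}1)^{-1}$. At $n=n_j$, the sum divided by $n\mathcal I$ has mean one and variance at most $m/(n\mathcal I)<1/j$. This proves the second assertion. □

### Proof of Theorem 4

Take uniform times and standard normal $e_{ij}$. Use the first family with $a=0$, $K=\lceil(nm\log n)^{1/(s+1)}\rceil$ and $\eta^2=c'K^{-s}$. Then $K\le m^{1-c}$,
$$\ell\gtrsim(m/n^s)^{1/(s+1)}/\log n,\qquad n\ell/K\lesssim1/\log n.$$
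Let the covariate be $X_{ij}=A_i\psi_g(T_{ij})+\psi_{g^{(i)}}(T_{ij})$, where $A_i$ and the entries of $g^{(i)}$ are new independent signs for each subject.

We first check Assumption A2. We have $E(X_i\mid T_i)=0$ and $X_i^{\rm T}\Sigma_i^{-1}X_i\le8\ell$. Put $t_k=\eta^2\sum_jb_k^2(T_{ij})$. Inverting $\Sigma_i=I+\psi_g(T_i)\psi_g(T_i)^{\rm T}$ and averaging over the new signs gives
$$\mathcal I\ge\ell-E\frac{\sum_kt_k^2}{1+\sum_kt_k}\ge\ell-E\max_kt_k\ge\ell(1-CK^{-1/2}).$$
The model therefore belongs to $\mathcal P_n$ for large $n$.

Let $\mathbf b$ be the $m\times K$ matrix $\{b_k(T_j)\}$ for a new subject. Put $\Gamma=\eta^2E(\mathbf b^{\rm T}V\mathbf b\mid\mathcal D)$, which is positive semidefinite with positive trace. For fixed $g$ and $\mathcal D$, averaging over the new signs and applying Jensen's inequality gives
$$E(X^{\rm T}VX)=g^{\rm T}\Gamma g+{\rm tr}\,\Gamma,\qquad E(X^{\rm T}V\Sigma VX)\ge E\{\psi_g(T)^{\rm T}VX\}^2\ge(g^{\rm T}\Gamma g)^2.\tag{A15}$$

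Now draw $g$ uniformly. Given $\mathcal D$ and the auxiliary subjects' $\xi_i$, the $g_k$ are independent with means $\tanh(f_k^{\rm T}z_k)$. Here $f_k$ is as in the first family, and $z_k$ contains the auxiliary errors in interval $k$.

With probability tending to one, every auxiliary subject has at most $2m/K$ times in every interval and $\sum_i\xi_i^2\le2n$. On this event $\max_k|f_k|^2\lesssim1/\log n$. Since $\log K\lesssim\log n$, a Gaussian tail bound gives $\max_k|f_k^{\rm T}z_k|\le C$ with probability tending to one. All the posterior variances are then bounded away from zero.

Under this posterior, the centred version of $\Gamma^{1/2}g$ has second moment of order ${\rm tr}\,\Gamma$ and fourth moment $O\{({\rm tr}\,\Gamma)^2\}$. By Lemma A3, $g^{\rm T}\Gamma g\ge c\,{\rm tr}\,\Gamma$ with probability at least $c$. On that event (A15) gives $v(V)\gtrsim1$, and hence $\mathcal I\,v(V)\gtrsim\ell$. The probability bound holds on average over $g$, and so it holds for some $g$. □
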